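\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\calF}{\mathcal{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\PPhi}{\ensuremath{[\Phi]_{n,\eps}}}
\newcommand{\PI}{\ensuremath{[\mathcal{I}]_{n,\eps}}}
\newcommand{\PC}{\ensuremath{[\mathcal{C}]_{n,\eps}}}
\newcommand{\PS}{\ensuremath{[\mathrm{S}]_{n,\eps}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of the Optimal Guarantees\\ for Online Selection over Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the prophet inequality over time problem (POT), a decision-maker observes $n$ IID non-negative values and may commit to a value for several periods, losing those that arrive meanwhile. Perez-Salazar and Verdugo determined the worst-case competitive ratio of the optimal policy for every $n$. They reduced an infinite-dimensional program to a convex one and analyzed its first-order conditions.

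We give a short proof of their theorem. An explicit recursion produces $n$ lines lying above the polynomial that describes the prophet. One telescoping sum then bounds both programs from below, and a step distribution shows that the bound is tight. This gives a formula for their common value for all non-negative values of the parameter. We also give a short proof of the tight ratio $(1+e^{-2})/2$ for single-threshold algorithms with random tie-breaking. Finally, we prove that the optimal ratios converge as $n\to\infty$, and that the differential equation of Perez-Salazar and Verdugo determines the limit uniquely, provided its solution is allowed to vanish on an initial interval.
\end{abstract}

\section{Introduction}\label{sec:intro}

A prophet inequality compares a decision-maker, who sees random values one at a time, with a prophet who sees them all in advance. When one value is to be chosen from independent non-negative values with known distributions, the decision-maker can secure half of the prophet's expected reward, and no larger fraction in general \citep{krengel,samuelcahn}. The worst-case fraction is called the \emph{competitive ratio}.

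This paper concerns the \emph{prophet inequality over time} (POT) of \citet{abels}. There are $n$ periods, and the values are independent and identically distributed (IID). On seeing a value, the decision-maker chooses for how many periods to hold it. She collects it in each of these periods and cannot take another value until they end. The prophet collects, in every period, the largest value that has appeared so far.

\citet{abels} described the optimal policy and placed its asymptotic ratio between $0.598$ and $0.618$. \citet{psv} then found the exact ratio $\gamma_n=1/(1+\eps_n)$ for each $n$. They express the inequality $\gamma_n\ge1/(1+\eps)$ through a program \PI{} over infinite sequences. Their main theorem says that \PI{} has the same value as a finite convex program \PC{} for $0<\eps\le\eps_n'$, where $\eps_n'$ is the point at which the solution of the first-order conditions reaches the boundary, and that $\eps_n<\eps_n'$. The proof characterizes all threshold sequences and truncates their tails. It then constructs a solution of the first-order conditions, differentiates it in $\eps$, and follows it to the boundary.

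\subsection{Our Contribution and Results}

We reprove both theorems of \citet{psv} and justify their passage to the limit. No result of that paper is assumed.

\medskip\noindent{\bf Optimal policy guarantees via one identity.}
Our main contribution is the proof of Theorem~\ref{thm:main}. The prophet's value is $\int_0^\infty P(F(x))\dd x$, where $F$ is the distribution function and $P$ is a concave polynomial. Between consecutive thresholds of the optimal policy, we bound $P$ by a line. The lines come from a two-term recursion, chosen so that the sum of the bounds telescopes (Lemma~\ref{lem:identity}). Equality is approached when $F$ is a step function whose levels approach the points of contact.

The recursion is written with the concave conjugate of $P$ on $[0,\infty)$, so it is defined for every $\eps\ge0$ and there is no existence question to settle. For every $n\ge2$ and $\eps\ge0$ it gives a formula for the common value of the programs. Monotonicity in $\eps$ and the inequality $\eps_n<\eps_n'$ are then read off from this formula. Table~\ref{tab:comparison} compares the two proofs.

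\medskip\noindent{\bf Single thresholds.}
Theorem~\ref{thm:single} states that the best guarantee of a single threshold, over all $n$, is $(1+e^{-2})/2$. We break ties at random, which replaces the smoothing step of \citet{psv}. Their bounds for two or more thresholds are not treated here.

\medskip\noindent{\bf The limit.}
\citet{psv} derive a differential equation for $\lim_n\eps_n$, assuming that the rescaled first-order conditions have convergent solutions. Theorem~\ref{thm:limit} shows that $\eps_n$ converges, and that its limit is the only parameter for which the equation has a continuous solution. The solution vanishes on an initial interval, so the equation must be read with $\ln 0=-\infty$. Their numerical solution gives $\lim_n\gamma_n\approx0.6094$. We do not certify these digits.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Step & \citet{psv} & This paper\\
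\hline\hline
Solving \PC{} & convexity and first-order conditions & a telescoping sum\\
Existence of the levels $\alpha_j$ & induction and continuation in $\eps$ & explicit recursion\\
Monotonicity in $\eps$ & implicit differentiation & follows from the value\\
$\eps_n<\eps_n'$ & limit of minimizers at the boundary & substitute $\alpha_0=0$\\
Equality of the values & $0<\eps\le\eps_n'$ & all $\eps\ge0$\\
\hline
\end{tabular}
\caption{The two proofs of the characterization of $\gamma_n$.}\label{tab:comparison}
\end{table}

\subsection{Related Work}

For the classic IID problem, \citet{hillkertz} found the exact ratio for each $n$ and showed that step distributions are asymptotically extremal. \citet{kertz} identified the limit $0.745$ using conjugate duality, and \citet{correa} attained it with quantile thresholds. Later derivations use a reduction to a program over sequences \citep{brustle} or linear programming duality \citep{jiang}.

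The closest argument to ours is the proof of the Hill--Kertz recursion in \citet[Proposition~2.1]{li}. It bounds $1-t^n$ by tangent lines between consecutive thresholds and matches the bound with a step distribution. We follow the same plan. In the classic problem the recursion iterates one increasing map, so its monotonicity is immediate. For POT the recursion has second order, and its analysis is a large part of the proof of \citet{psv}. What we add is the conjugate form of the recursion and the identity that makes this analysis unnecessary.

Several other ingredients are due to \citet{psv}: the coordinates in Section~\ref{sec:optimal}, the partition at the thresholds, the step distributions for POT, and the constants in the hard instance of Section~\ref{sec:single}. The three-point shape of that instance, and the use of a quantile of order $2/n$, go back to \citet{abels}. For non-identical distributions, \citet{cristi} obtain the ratio $1/2$, and \citet{disser} study a cost-minimization model.

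\section{Preliminaries}\label{sec:prelim}

Let $\calF$ be the set of distributions on $[0,\infty)$ that have finite mean and are not point masses. The case $n=1$ is trivial, so we fix $n\ge2$ and put
\[
N=\frac{n(n+1)}2,\qquad P(t)=n-\sum_{\ell=1}^n t^\ell,\qquad \beta(t)=P(t)-tP'(t)=n+\sum_{\ell=1}^n(\ell-1)t^\ell .
\]
On $[0,\infty)$, the polynomial $P$ is strictly concave and $\beta$ is strictly increasing. Moreover $P'(0)=-1$, $P(1)=0$ and $P'(1)=-N$, so $P(t)\le N(1-t)$.

Let $X,X_1,X_2,\dots$ be IID with distribution $F\in\calF$. The prophet's value is
\[
E_n(F)=\sum_{\ell=1}^n\EE[\max\{X_1,\dots,X_\ell\}]=\int_0^\infty P(F(x))\dd x .
\]
The value of the optimal policy with $j$ periods is given by $G_0(F)=0$ and
\begin{equation}\label{eq:bellman}
G_{j+1}(F)=\EE\Big[\max_{0\le i\le j}\{(j+1-i)X+G_i(F)\}\Big].
\end{equation}
We write $\gamma_n=\inf_{F\in\calF}G_n(F)/E_n(F)$ and $\eps_n=1/\gamma_n-1$. Both values scale linearly with $X$, so the infimum may be restricted to distributions of mean one. The next fact is due to \citet{abels}. Appendix~\ref{app:single} has a proof that allows atoms.

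\begin{proposition}\label{prop:dp}
Let $F$ have mean one, and define $T_0=0$ and
\begin{equation}\label{eq:dp}
T_{j+1}=1+\frac{j}{j+1}\int_0^{T_j}F(x)\dd x\qquad(j\ge0).
\end{equation}
Then $(T_j)$ is non-decreasing and $G_j(F)=jT_j$. With $j+1$ periods left, it is optimal to hold the current value to the end if it is at least $T_j$, and for one period otherwise.
\end{proposition}

\section{Tight Guarantees for a Single Threshold}\label{sec:single}

A single-threshold algorithm calls a value \emph{high} if it lies in the top $q$-quantile of $F$, with ties broken at random. It holds the first high value to the end, and each earlier value for one period. Let $v_n(q,F)$ be its expected reward, and let $\gamma_{n,1}=\inf_{F\in\calF}\sup_{q\in[0,1]}v_n(q,F)/E_n(F)$.

\begin{theorem}[\citealp{psv}]\label{thm:single}
With random tie-breaking, the quantile $q=2/(n+1)$ guarantees the ratio $(1+e^{-2})/2$ for every $n\ge2$ and $F\in\calF$. Moreover, $\inf_n\gamma_{n,1}=(1+e^{-2})/2$.
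\end{theorem}

For $q>0$, the expected number of periods covered by the high value, and the mean of that value, are
\[
g(q)=P(1-q)=n+1-\frac{1-(1-q)^{n+1}}{q},\qquad H(q)=\int_0^\infty\min\Big\{\frac{1-F(x)}q,1\Big\}\dd x .
\]
The size of the first high value is independent of its arrival time. Hence
\begin{equation}\label{eq:sandwich}
g(q)H(q)\le v_n(q,F)\le g(q)H(q)+n\EE[X].
\end{equation}
For the upper bound we use $\bar g(u)=1-(1-e^{-u})/u$ and the following inequality, proved in Appendix~\ref{app:single}.

\begin{proposition}\label{prop:calculus}
Let $\kappa=(e^2-3)/2$. Then $\bar g(u)(1+\kappa/u)\le\bar g(2)(1+\kappa/2)$ for all $u>0$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Take $q=2/(n+1)=n/N$. Since $g(v)\le\min\{Nv,n\}=n\min\{v/q,1\}$, we have $E_n(F)\le nH(q)$. By \eqref{eq:sandwich}, the ratio is at least $g(q)/n$. Now $(1-q)^{n-1}=(1+\frac2{n-1})^{-(n-1)}\ge e^{-2}$, so
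\[
2g(q)=(n+1)\big(1+(1-q)^{n+1}\big)\ge n+1+\frac{(n-1)^2}{n+1}e^{-2}\ge n+1+(n-3)e^{-2}\ge n(1+e^{-2}).
\]

For tightness, let $X$ equal $\kappa n^2$ with probability $n^{-3}$, equal $1$ with probability $n^{-1/2}$, and equal $0$ otherwise. As $n\to\infty$, we have $v_n(0,F)=n\EE[X]=o(n)$ and
\[
E_n(F)\ge g(n^{-1/2})+(\kappa n^2-1)g(n^{-3})=n(1+\kappa/2)+o(n).
\]
For $q>0$ put $u=(n+1)q$. Then $g(q)\le(n+1)\bar g(u)$ and $H(q)\le1+\kappa/(nq)\le\frac{n+1}n(1+\kappa/u)$. By \eqref{eq:sandwich} and Proposition~\ref{prop:calculus}, $v_n(q,F)\le n\bar g(2)(1+\kappa/2)+o(n)$ uniformly in $q$. Finally, $\bar g(2)=(1+e^{-2})/2$.
\end{proof}

Adding independent uniform noise on $[0,1/n]$ changes these estimates by $O(1)$. So the theorem also holds over atomless distributions, where no ties occur.

\section{Tightness via Supporting Lines}\label{sec:optimal}

In this section we fix $\eps\ge0$ and write $c=1+\eps$. We first recall the programs and define the recursion that solves them. Two lemmas then give the theorem: an identity for the lower bound, and a construction for the upper bound.

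\paragraph{The Three Programs.}
To a real sequence with $T_0=0$ and $T_1=1$, associate $M_0=0$ and $M_j=\frac{j+1}j(T_{j+1}-1)$ for $j\ge1$, together with
\[
y_j=T_{j+1}-T_j,\qquad \mu_j=M_{j+1}-M_j,\qquad R_j=1-T_j+M_j .
\]
Directly from these definitions,
\begin{equation}\label{eq:R}
R_0=1,\qquad R_j-R_{j+1}=y_j-\mu_j,\qquad R_j=y_j+\frac{T_{j+1}-1}{j}\quad(j\ge1).
\end{equation}
If the $T_j$ are the thresholds of a mean-one distribution $F$, then \eqref{eq:dp} says that $M_j=\int_0^{T_j}F$. In that case
\begin{equation}\label{eq:meaning}
\mu_j=\int_{T_j}^{T_{j+1}}F(x)\dd x,\qquad R_j=\int_{T_j}^\infty(1-F(x))\dd x .
\end{equation}
The programs of \citet{psv}, with the first one normalized to mean one, are
\begin{align}
&\inf\big\{cG_n(F)-E_n(F):\ F\in\calF\text{ has mean one}\big\},\tag*{\PPhi}\\
&\inf\Big\{J(\mathbf T)=cnT_n-\sum_{j=0}^\infty y_jP(\mu_j/y_j):\ \mathbf T\text{ is feasible}\Big\},\tag*{\PI}\\
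&\inf\Big\{\Upsilon(\mathbf y)=cnT_n-\sum_{j=0}^{n-2}y_jP(\mu_j/y_j)-NR_{n-1}:\ \mathbf y\in K_n\Big\}.\tag*{\PC}
\end{align}
In \PI, a sequence $\mathbf T$ with $T_0=0$ and $T_1=1$ is feasible if it is strictly increasing, $T_j/j\to0$, $y_j\to0$, and the ratios $\mu_j/y_j$ are non-decreasing and at most one.

In \PC, the variable is $\mathbf y=(y_1,\dots,y_{n-1})$, with $y_0=1$, and $K_n=\{\mathbf y\in\RR_+^{n-1}:\mu_1,\dots,\mu_{n-2}\ge0\}$. In these variables $\mu_0=2y_1$ and $\mu_j=\frac{j+2}{j+1}y_{j+1}-\frac1{j(j+1)}\sum_{\ell=1}^jy_\ell$. When $y_j=0$, we read $y_jP(\mu_j/y_j)$ as its limit, which is $0$ if $\mu_j=0$ and $-\infty$ otherwise. The function $\Upsilon$ is convex, because $(\mu,y)\mapsto yP(\mu/y)$ is concave, but we do not need this.

The first-order conditions of \PC{} are written by \citet{psv} as the following system in $\alpha_0,\dots,\alpha_{n-2}$, where $\alpha_{n-1}=1$:
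\begin{equation}
\begin{aligned}
P'(\alpha_{n-2})&=(n-1)c-N,\\
P'(\alpha_j)-P'(\alpha_{j+1})&=\frac{j+1}{j+2}\big(\beta(\alpha_{j+2})-\beta(\alpha_{j+1})\big)\qquad(0\le j\le n-3).
\end{aligned}\tag*{\PS}
\end{equation}

\paragraph{Choosing the Lines.}
For $s\in\RR$ let
\[
B(s)=\max_{t\ge0}\{P(t)+st\}.
\]
The maximizer is $t=0$ if $s\le1$, and is the positive root of $P'(t)=-s$ otherwise. In both cases $B(s)=\beta(t)$. Thus the maximizer and $B$ are continuous and non-decreasing in $s$, and strictly increasing for $s\ge1$. Also $B(N)=N$, attained at $t=1$.

Start from $s_{n-1}=N$ and $w_{n-1}=c$. For $j=n-1,\dots,1$, define
\begin{equation}\label{eq:recursion}
s_{j-1}=s_j-jw_j,\qquad w_{j-1}=\frac{B(s_j)-B(s_{j-1})}{j}.
\end{equation}
Write $B_j=B(s_j)$, and from now on let $\alpha_j=\alpha_j(\eps)$ denote the maximizer for $s=s_j$. By induction all $w_j$ are non-negative. Hence $s_0\le\dots\le s_{n-1}$ and $0\le\alpha_0\le\dots\le\alpha_{n-1}=1$. By the definition of $B$,
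\begin{equation}\label{eq:line}
P(t)\le B_j-s_jt\quad\text{for all }t\ge0,\text{ with equality at }t=\alpha_j.
\end{equation}
We put
\[
V(\eps)=cn-B_0=(1+\eps)n-\beta(\alpha_0(\eps)).
\]

\begin{theorem}\label{thm:main}
For every $n\ge2$ the following holds.
\begin{enumerate}[itemsep=0pt,label=\normalfont(\roman*)]
\item For every $\eps\ge0$, the programs \PPhi, \PI{} and \PC{} all have the value $V(\eps)$.
\item There is $\eps_n'\in(0,\infty)$ such that $\alpha_0(\eps)>0$ exactly when $\eps<\eps_n'$. The function $V$ is continuous and strictly increasing, its only zero is $\eps_n$, and $0<\eps_n<\eps_n'$.
\item For $0\le\eps<\eps_n'$, the vector $(\alpha_0,\dots,\alpha_{n-2})$ is the unique non-negative solution of \PS, and $0<\alpha_0<\dots<\alpha_{n-2}<1$. The equations $\mu_j=\alpha_jy_j$, $0\le j\le n-2$, define a minimizer of \PC{} in the interior of $K_n$.
\end{enumerate}
\end{theorem}

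This contains Theorem~2 of \citet{psv} and the description of the minimizer that accompanies it. Their $\eps_n'$ is also the point at which $\alpha_0$ reaches zero.

\paragraph{The Identity.}
If $P$ is replaced in $\Upsilon$ by the lines \eqref{eq:line}, the objective becomes constant.

\begin{lemma}\label{lem:identity}
For all real $T_2,\dots,T_n$,
\[
cnT_n-\sum_{j=0}^{n-2}(B_jy_j-s_j\mu_j)-NR_{n-1}=V(\eps).
\]
\end{lemma}

\begin{proof}
Sum by parts, using $T_0=M_0=0$ and $B_{n-1}=s_{n-1}=N$. Then substitute $N=B_0+\sum_{j=1}^{n-1}(B_j-B_{j-1})$ and apply \eqref{eq:recursion}:
\begin{align*}
\sum_{j=0}^{n-2}(B_jy_j-s_j\mu_j)+NR_{n-1}
&=N+\sum_{j=1}^{n-1}\big[(s_j-s_{j-1})M_j-(B_j-B_{j-1})T_j\big]\\
&=B_0+\sum_{j=1}^{n-1}\big[(j+1)w_j(T_{j+1}-1)-jw_{j-1}(T_j-1)\big]\\
&=B_0+cn(T_n-1).\qedhere
\end{align*}
\end{proof}

\paragraph{Step Distributions.}
The ratios $\mu_j/y_j$ can be prescribed.

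\begin{lemma}\label{lem:step}
Let $0<a_0\le\dots\le a_{n-1}<1$, and put $a_j=a_{n-1}$ for $j\ge n$. The equations $\mu_j=a_jy_j$, $j\ge0$, define a feasible sequence $\mathbf T$ for \PI{} with $R_j\to0$. Some $F\in\calF$ of mean one satisfies $cG_n(F)-E_n(F)=J(\mathbf T)$.
\end{lemma}

\begin{proof}
The equations amount to the recursion
\[
M_j=\sum_{i<j}a_iy_i,\qquad T_{j+1}=1+\frac j{j+1}M_j .
\]
If $y_0,\dots,y_{j-1}>0$, then $M_j>M_{j-1}\ge0$, and so $y_j>0$. Thus $\mathbf T$ is strictly increasing. Since $T_{j+1}\le1+a_{n-1}T_j$, it is bounded by $1/(1-a_{n-1})$ and has a finite limit $T_\infty$. Hence $\mathbf T$ is feasible, and $R_j\to0$ by \eqref{eq:R}.

Let $F=a_j$ on $[T_j,T_{j+1})$ and $F=1$ on $[T_\infty,\infty)$. By \eqref{eq:R}, its mean is $\sum_j(y_j-\mu_j)=R_0=1$. Since $\int_0^{T_j}F=M_j$, the sequence $\mathbf T$ satisfies \eqref{eq:dp}, and so $G_n(F)=nT_n$. Finally, $E_n(F)=\sum_jy_jP(a_j)$.
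\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bounds in {\normalfont(i)}.}
For $\mathbf y\in K_n$, inequality \eqref{eq:line} gives $y_jP(\mu_j/y_j)\le B_jy_j-s_j\mu_j$. So $\Upsilon(\mathbf y)\ge V(\eps)$ by Lemma~\ref{lem:identity}.

If $\mathbf T$ is feasible for \PI, then $\mu_j/y_j\ge\mu_0=2y_1>0$, so $\mathbf y\in K_n$. By \eqref{eq:R}, $R_j\ge0$ and $y_jP(\mu_j/y_j)\le N(y_j-\mu_j)=N(R_j-R_{j+1})$. Summing over $j\ge n-1$ gives $J(\mathbf T)\ge\Upsilon(\mathbf y)\ge V(\eps)$.

If $F$ has mean one and thresholds $T_j$, bound $P(F(x))$ by $B_j-s_jF(x)$ on $[T_j,T_{j+1})$ for $j\le n-2$, and by $N(1-F(x))$ on $[T_{n-1},\infty)$. By \eqref{eq:meaning} and Lemma~\ref{lem:identity},
\[
E_n(F)\le\sum_{j=0}^{n-2}(B_jy_j-s_j\mu_j)+NR_{n-1}=cG_n(F)-V(\eps).
\]

\emph{Upper bounds in {\normalfont(i)}.}
For $0<\delta<1/2$, apply Lemma~\ref{lem:step} with $a_j=\delta+(1-2\delta)\alpha_j$. Here $a_{n-1}=1-\delta$, so $\delta\sum_{j\ge n-1}y_j=R_{n-1}$ by \eqref{eq:R}. Lemma~\ref{lem:identity} gives
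\[
J(\mathbf T)=V(\eps)+\sum_{j=0}^{n-2}y_j\big(B_j-s_ja_j-P(a_j)\big)+R_{n-1}\Big(N-\frac{P(1-\delta)}{\delta}\Big).
\]
The coefficients $y_0,\dots,y_{n-2}$ and $R_{n-1}$ are polynomials in $\delta$, and each factor in parentheses tends to zero as $\delta\to0$. So $J(\mathbf T)\to V(\eps)$. Since $\Upsilon(\mathbf y)\le J(\mathbf T)=cG_n(F)-E_n(F)$, all three programs have the value $V(\eps)$.

\emph{Part {\normalfont(ii)}.}
By \eqref{eq:recursion}, $\alpha_0$ and $V$ are continuous in $\eps$. By (i),
\[
n-\beta(\alpha_0(\eps))=V(\eps)-\eps n=\inf_F\big\{\eps(G_n(F)-n)+G_n(F)-E_n(F)\big\},
\]
where $F$ has mean one and hence $G_n(F)\ge n$. The right side is non-decreasing in $\eps$. So $\alpha_0$ is non-increasing and $V$ is strictly increasing.

Next, $V(0)<0$. Indeed, for exponential $F$ the optimal policy has positive probability of committing to the first value and then missing a larger second one, so $G_n(F)<E_n(F)$. Therefore $\alpha_0(0)>0$. For large $\eps$ we have $s_0\le N-(n-1)c\le1$, so $\alpha_0=0$. Hence $\eps_n'=\min\{\eps\ge0:\alpha_0(\eps)=0\}$ exists and is positive, and
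\[
V(0)<0<\eps_n'n=V(\eps_n').
\]
So $V$ has exactly one zero, which lies in $(0,\eps_n')$. By (i), $V(\eps)\ge0$ if and only if $\gamma_n\ge1/(1+\eps)$. The zero is therefore $\eps_n$.

\emph{Part {\normalfont(iii)}.}
If $\alpha_0>0$, then all $s_j>1$, so $s_j=-P'(\alpha_j)$ and $B_j=\beta(\alpha_j)$. Eliminating $w_j$ from \eqref{eq:recursion} gives \PS. That system determines $\alpha_{n-2},\dots,\alpha_0$ in turn, because $P'$ is injective on $[0,\infty)$. As $B$ is strictly increasing on $[1,\infty)$, all $w_j$ are positive, and the $\alpha_j$ increase strictly. Finally, the equations $\mu_j=\alpha_jy_j$ give $y_j>0$ and $\mu_j>0$, as in Lemma~\ref{lem:step}. They also give equality in \eqref{eq:line}, so $\Upsilon(\mathbf y)=V(\eps)$.
\end{proof}

For example, when $n=2$ we get $\alpha_0=\max\{0,(1-\eps)/2\}$ and $V(\eps)=2\eps-\alpha_0^2$. Thus $\eps_2'=1$, $\eps_2=5-2\sqrt6$ and $\gamma_2=(3+\sqrt6)/6$.

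\subsection{Limit Behavior of the Recursion}\label{sec:limit}

Let $h(u)=\bar g'(u)=(1-e^{-u}(1+u))/u^2$. With $h(0)=1/2$ and $h(\infty)=0$, this is a decreasing bijection from $[0,\infty]$ to $[0,1/2]$. The equation of \citet{psv} is
\begin{equation}\label{eq:ode}
\frac{\mathrm d}{\mathrm dx}h(-\ln y(x))=(1+\eps)\,x\exp\Big(\int_x^1\ln y(t)\dd t\Big)\quad\text{for every }x\in(0,1),\qquad y(0)=0,\quad y(1)=1 .
\end{equation}
We use the conventions $\ln0=-\infty$ and $e^{-\infty}=0$.

\begin{theorem}\label{thm:limit}
There is exactly one $\eps\ge0$ for which \eqref{eq:ode} has a continuous solution $y:[0,1]\to[0,1]$, and $\eps_n$ converges to it. Every such solution vanishes on an interval $[0,x_0]$ with $x_0>0$.
\end{theorem}

We work with an integrated form of \eqref{eq:ode} that has no singularity. For $\sigma\ge0$ let $b(\sigma)=\sup_{u\ge0}\{\bar g(u)-\sigma u\}$, where $\bar g(0)=0$. The function $b$ is continuous, with $b(0)=1$, $b(1/2)=0$, and $b'=-h^{-1}$ on $(0,1/2)$. Call $c\ge1$ \emph{admissible} if there is a bounded non-decreasing function $w:(0,1)\to[0,\infty)$ such that $\sigma(x)=\int_0^xtw(t)\dd t$ satisfies $\sigma(1)=1/2$ and
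\begin{equation}\label{eq:integrated}
xw(x)+\int_x^1w(t)\dd t+b(\sigma(x))=c\qquad(0<x<1).
\end{equation}
This equation forces $w$ to be continuous, with $w(1^-)=c$. The next lemma is a change of variables, carried out in Appendix~\ref{app:limit}.

\begin{lemma}\label{lem:equivalence}
The number $1+\eps$ is admissible if and only if \eqref{eq:ode} has a continuous solution $y:[0,1]\to[0,1]$. Every such solution vanishes on some $[0,x_0]$ with $x_0>0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
By Theorem~\ref{thm:single}, $1\le1+\eps_n\le2$. It therefore suffices to show that every limit point of $1+\eps_n$ is admissible, and that at most one number is admissible.

\emph{Limit points are admissible.}
Run \eqref{eq:recursion} with $c=1+\eps_n$. Since $B_j-B_{j-1}\le\alpha_j(s_j-s_{j-1})\le jw_j$, we have $0\le w_0\le\dots\le w_{n-1}\le2$. Summing \eqref{eq:recursion} gives $B_j-s_j=\sum_{i>j}i(w_i-w_{i-1})$, that is,
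\begin{equation}\label{eq:discrete}
(j+1)w_j+\sum_{i>j}w_i+(B_j-s_j)=cn .
\end{equation}
As $V(\eps_n)=0$, we have $B_0=cn$, so the case $j=0$ gives $s_0=\sum_iw_i\in[0,2n]$.

Let $\bar g_n(u)=g(\min\{u/n,1\})/n$. Since $s_j\ge0$ and $\alpha_j\in[0,1]$, the substitution $t=1-u/n$ gives
\[
\frac{B_j-s_j}n=\max_{u\ge0}\Big\{\bar g_n(u)-\frac{s_j}{n^2}u\Big\}.
\]
The $\bar g_n$ are distribution functions converging pointwise to the continuous distribution function $\bar g$, so they converge uniformly. Hence $(B_j-s_j)/n=b(s_j/n^2)+o(1)$, uniformly in $j$.

Consider a subsequence along which $1+\eps_n$ converges. By Helly's selection theorem, we may assume that $w_{\lfloor nx\rfloor}\to w(x)$ for every $x\in(0,1)$. Since $s_j=s_0+\sum_{i\le j}iw_i$, bounded convergence gives $s_{\lfloor nx\rfloor}/n^2\to\sigma(x)$ and $\sigma(1)=\lim N/n^2=1/2$. Dividing \eqref{eq:discrete} by $n$ and passing to the limit yields \eqref{eq:integrated}.

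\emph{Uniqueness.}
Suppose that $c<\tilde c$ are both admissible, and let $D=\sigma-\tilde\sigma$. Then $D(0)=D(1)=0$ and $D'(x)=x(w(x)-\tilde w(x))$. In particular $D'(1^-)=c-\tilde c<0$. So there is $z\in[0,1)$ with $D(z)=0$ and $D>0$ on $(z,1)$. Subtract the two copies of \eqref{eq:integrated} and let $x\downarrow z$. The terms involving $b$ cancel, and integration by parts gives
\[
c-\tilde c=D'(z^+)+\int_z^1\frac{D'(t)}t\dd t=D'(z^+)+\int_z^1\frac{D(t)}{t^2}\dd t>0 .
\]
The boundary term vanishes also when $z=0$, because $D(t)=O(t^2)$. This contradicts $c<\tilde c$.
\end{proof}

\appendix

\section{Proofs Deferred from Sections~\ref{sec:prelim} and~\ref{sec:single}}\label{app:single}

\begin{proof}[Proof of Proposition~\ref{prop:dp}]
The right side of \eqref{eq:dp} is non-decreasing in $j$ and in $T_j$, so $(T_j)$ is non-decreasing by induction. Suppose that $G_i(F)=iT_i$ for all $i\le j$. The $i$-th term in \eqref{eq:bellman} is at most $(j+1-i)X+iT_j$. This bound is affine in $i$ and is exact at $i=0$ and $i=j$. So the maximum is $X+j\max\{X,T_j\}$, and the stated rule attains it. Its expectation is $1+j(1+\int_0^{T_j}F)=(j+1)T_{j+1}$.
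\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:calculus}]
Let $C=\bar g(2)(1+\kappa/2)$ and $\psi(u)=Cu^2-(u+\kappa)(e^{-u}+u-1)$ for $u\in\RR$. We must show that $\psi\ge0$. We have $\psi(0)=\psi'(0)=\psi(2)=0$ and $\psi'(2)=(3+2\kappa)e^{-2}-1=0$. The third derivative $\psi'''(u)=(u+\kappa-3)e^{-u}$ has one simple zero. By Rolle's theorem, $\psi$ has at most four real zeros counted with multiplicity. These are the double zeros $0$ and $2$, so $\psi$ never changes sign. Finally, $\psi(-\kappa)=C\kappa^2>0$.
\end{proof}

\section{Proof Deferred from Section~\ref{sec:optimal}}\label{app:limit}

\begin{proof}[Proof of Lemma~\ref{lem:equivalence}]
Put $c=1+\eps$, $u=-\ln y$ and $\sigma=h(u)$. Continuous functions $y:[0,1]\to[0,1]$ correspond bijectively to continuous functions $\sigma:[0,1]\to[0,1/2]$. Equation \eqref{eq:ode} says that $\sigma(0)=0$, $\sigma(1)=1/2$, and $\sigma'(x)=xw(x)$ on $(0,1)$, where
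\begin{equation}\label{eq:w}
w(x)=c\exp\Big(-\int_x^1u(t)\dd t\Big).
\end{equation}
In both directions below $\sigma$ is non-decreasing, so its zero set is an interval $[0,x_0]$ with $x_0<1$. On $(x_0,1)$ the function $u$ is finite and continuous, and $b(\sigma)'=-u\sigma'=-xuw$. The left side of \eqref{eq:integrated} therefore has derivative $x(w'-uw)$ there.

Suppose that $c$ is admissible. Then \eqref{eq:integrated} shows that $w$ is differentiable on $(x_0,1)$, with $w'=uw$ and $w(1^-)=c$. This gives \eqref{eq:w} on $(x_0,1)$. If $x_0>0$, then $w=0$ on $(0,x_0]$ by continuity. Hence $\int_{x_0}^1u=\infty$, and \eqref{eq:w} holds on all of $(0,1)$.

Conversely, suppose that \eqref{eq:ode} holds. The function $w$ in \eqref{eq:w} is bounded and non-decreasing, so $\sigma(x)=\int_0^xtw(t)\dd t$. On $(x_0,1)$ the left side of \eqref{eq:integrated} is constant, and it tends to $c$ as $x\to1$. If $x_0>0$, then $xw(x)=\sigma'(x)=0$ on $(0,x_0]$, and $w$ is right-continuous at $x_0$ by monotone convergence. So the left side keeps the value $c$ on $(0,x_0]$, and $c$ is admissible.

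It remains to exclude $x_0=0$. In that case $w>0$ and $w'=uw$ on $(0,1)$, and $u(x)\to\infty$ as $x\to0$. Since $u^2h(u)\to1$ and $w$ is non-decreasing, for small $x$ we have
\[
\frac1{2u(x)^2}\le\sigma(x)\le\frac{x^2w(x)}2 .
\]
Then $(\sqrt w\,)'=u\sqrt w/2\ge1/(2x)$ near zero. This is impossible, because $\sqrt w$ is bounded.
\end{proof}

\end{document}
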